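# Non-negative Elastic Net Decoding Attains the Optimal Noise Tolerance in Top-k Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-negative elastic net (NNN) decoding retrieves the documents that best reconstruct a query embedding. Okajima et al. (2026) proved that it handles every query that dense retrieval handles, and sometimes more. Their hyperparameters depend on the query and on its answer, and their strict example disappears once the query is re-embedded. We determine the size of the separation when each method uses its best embeddings and the decoder uses one global hyperparameter pair.

Suppose that every $k$-subset of $N$ documents must be retrievable under a query perturbation of angle $\vartheta$. For $k=o(N)$, dense retrieval requires $\sin\vartheta\le(1+o(1))/\sqrt{2k}$ in every dimension. We show that NNN decoding, ranked by coefficients, reaches $\vartheta=\pi/4-\epsilon$ in dimension $(k\log N)^{O(1)}$ for $k\le N^{c}$. No retriever of any kind exceeds $\pi/4+o(1)$. A second construction reaches $\vartheta=\Omega(1/\sqrt{\log k})$ in the nearly optimal dimension $O(k\log k\log N)$. Both can be appended to any corpus so that the same hyperparameters also reproduce all of its dense rankings.

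## 1 Introduction

Dense retrieval ranks documents by their inner products with a query embedding. NNN decoding ranks them by their coefficients in a penalized non-negative reconstruction of that embedding. Okajima et al. (2026) compared the two through their *success sets*, the sets of queries that retrieve a given answer. They showed that the dense success set is always contained in the NNN success set, and gave a three-document example in which the containment is strict.

This leaves two questions. First, their theorem tunes the hyperparameters with knowledge of the answer, whereas their deployed decoder uses one pair throughout. They list this mismatch as a limitation. Second, the theorem does not say how large the gain is, or whether better embeddings would let dense retrieval catch up.

We measure a success set by the largest spherical cap inside it. The radius of this cap is the angular error that a query encoder can make without changing the answer. We find that NNN decoding with one pair is asymptotically optimal among all retrievers, while dense retrieval loses a factor of $\sqrt k$.

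### 1.1 Contributions

1. We prove an inclusion with a single hyperparameter pair, in which every $k$-set also receives a cap of radius $\pi/4-\epsilon$ (Theorem 1(a)).
2. We obtain radius $\Omega(1/\sqrt{\log k})$ in nearly optimal dimension, using random embeddings (Theorem 1(b)).
3. We prove asymptotically sharp limits on the radius for dense retrieval and for arbitrary retrievers (Proposition 2).
4. We analyze the exact-support criterion of Okajima et al. It gives no asymptotic gain over all $k$-sets, but gives an unbounded gain on a structured family (Proposition 3).

### 1.2 Related Works

**Limits of dense retrieval.** Weller et al. (2026) studied the retrieval of all $k$-subsets and gave a packing bound on the dimension. Wang et al. (2026) found the largest possible score gap, which is about $k^{-1/2}$. Bangachev et al. (2026) showed that dimension $\Theta(k\log(N/k))$ is necessary and sufficient for a margin of this order. Theorem 1(b) replaces $k^{-1/2}$ by $(\log k)^{-1/2}$ at a cost of a factor $\log k$ in dimension. Proposition 2(i) adapts the averaging argument of Wang et al. from score gaps to angles.

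**Other retrieval architectures.** Agarwal et al. (2026) separate multi-vector from single-vector retrieval in representation size. Our separation keeps one vector per query and per document, and concerns noise.

**Sparse recovery and coding.** Error-correcting label embeddings go back to Dietterich and Bakiri (1995), and Hsu et al. (2009) decode label sets by compressed sensing. Our first construction uses linear programming decoding (Feldman et al., 2005), low-degree extensions (Babai et al., 1991) and polynomial signatures (Kautz and Singleton, 1964). The second uses matching pursuit (Mallat and Zhang, 1993), the quotient property (Wojtaszczyk, 2010) and dual certificates (Candès and Tao, 2005). The added difficulty here is that the decoder is fixed and its only variables are the document weights. The documents that carry parity information must themselves remain retrievable.

### 1.3 Preliminaries

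A *corpus* is a matrix $U\in\mathbb R^{d\times N}$ with unit columns $u_i$. Unmarked norms are Euclidean. For a unit vector $v$ in dimension at least two and $0<\vartheta\le\pi/2$, $\mathrm{Cap}(v,\vartheta)$ is the set of unit vectors within angle $\vartheta$ of $v$. We say that $S\subseteq[N]$ *leads* $x\in\mathbb R^N$ if
$$\min_{i\in S}x_i>\max\{0,\ \max_{j\notin S}x_j\}.$$

## 2 Theoretical Analysis

### 2.1 Retrieval methods and their success sets

**Dense retrieval.** The success set $\Phi_{\rm DR}(U,S)$ consists of the unit vectors $v$ such that $S$ leads $U^\top v$.

**Non-negative elastic net decoder.** For $\lambda=(\lambda_1,\lambda_2)\ge0$, the decoder computes
$$w^\star(v,\lambda)=\arg\min_{w\ge0}\ \tfrac12\|Uw-v\|^2+\lambda_1\mathbf 1^\top w+\tfrac{\lambda_2}{2}\|w\|^2 .$$
A vector $w\ge0$ is optimal exactly when $r=v-Uw$ satisfies
$$u_i^\top r=\lambda_1+\lambda_2w_i\ \text{ if }w_i>0,\qquad u_i^\top r\le\lambda_1\ \text{ if }w_i=0.\tag{1}$$

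Okajima et al. define $\Phi_{\rm NNN}(U,S)$ as the set of unit vectors for which *some* $\lambda$ gives a unique minimizer with support $S$. They prove $\Phi_{\rm DR}\subseteq\Phi_{\rm NNN}$. Their experiments instead fix $\lambda$ and return the $k$ largest coefficients. For $\lambda_2>0$, this deployed decoder has success set
$$\Phi_\lambda(U,S)=\{v\in\mathbb R^d:\ S\text{ leads }w^\star(v,\lambda)\}.$$

### 2.2 Main result

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for $0<\epsilon<\pi/4$, $N\ge N_0(\epsilon)$ and $2\le k\le N^c$. Let either*

*(a) $\vartheta=\pi/4-\epsilon$ and $D=(k\log N)^C$, or*

*(b) $\vartheta=c/\sqrt{\log k}$ and $D=Ck\log k\log N$.*

*For every corpus $U\in\mathbb R^{d\times N}$ there is a corpus $\hat U$ in dimension at most $d+D$ whose first $d$ rows are a positive multiple of $U$. There are also one pair $\lambda\in(0,\infty)^2$, one affine injection $\iota$, and unit vectors $v_S$, such that*
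$$\iota\big(\Phi_{\rm DR}(U,S)\big)\ \cup\ \mathrm{Cap}(v_S,\vartheta)\ \subseteq\ \Phi_\lambda(\hat U,S)\qquad\text{for every }k\text{-set }S.$$

**Proposition 2.** *Let $1\le k<N$ and $M=\binom Nk$. Suppose that, in dimension $d$, the success set of every $k$-set contains a cap of radius $\vartheta$.*

*(i) For dense retrieval on any corpus, $\sin^2\vartheta\le \frac{N}{2k(N-k)}$.*

*(ii) For any map from queries to $k$-sets, $\sin^2\vartheta\le\frac{M}{2(M-1)}$ and $M\le(1+1/\sin\vartheta)^d$.*

**Proposition 3.** *Let $0<\epsilon<\pi/4$.*

*(i) For fixed $k$ and all large $N$, every corpus has a $k$-set $S$ such that $\Phi_{\rm NNN}(U,S)$ contains no cap with $\sin\vartheta>1/\sqrt{2k}+\epsilon$.*

*(ii) For infinitely many $k$ there are a corpus and a family of $k$-sets such that, with $\lambda=(0,1)$, each set is the exact support of $w^\star$ on a cap of radius $\pi/4-\epsilon$. If dense retrieval achieves radius $\vartheta$ on all these sets under any embedding, then $\sin\vartheta=O_\epsilon(k^{-1/4})$.*

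*Proof outline of Theorem 1.* We append two blocks of coordinates at different scales. The large block $B$ forces $Bw\approx0$, and the small block $A$ is the one that the query addresses. We design $B$ so that each $S$ leads a non-negative null vector, whose smaller entries serve as parity symbols. To change the answer, noise must move weight to a different non-negative null vector, which requires changing many entries at once. In (a) the null vectors encode a polynomial code. In (b) they are found by matching pursuit. Full proofs are in Appendix A.

### 2.3 Discussion of the result

**The size of the gap.** For fixed $k\ge2$ and $N\to\infty$, the best radius available simultaneously to all $k$-sets is as follows.

| Retriever | Hyperparameters | Limit of $\sin\vartheta$ |
|---|---|---|
| Dense retrieval | none | $1/\sqrt{2k}$ |
| NNN, exact support | chosen per query and answer | $1/\sqrt{2k}$ |
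| NNN, top $k$ coefficients | one pair | $1/\sqrt2$ |
| Any retriever | none | $1/\sqrt2$ |

The first two values are attained by $U=I$ with centers $\mathbf 1_S/\sqrt k$. Already for $k=2$, the gap is $30^\circ$ against $45^\circ$. By Proposition 2(ii), the dimension in Theorem 1(b) is optimal up to a factor $O(\log k\log\log k)$ for large $k$.

**Why radius is the quantity to compare.** If $S$ leads $w^\star$, then (1) shows that $S$ also leads $U^\top r$. So NNN decoding never makes a new set retrievable. What it can improve is the size of the success sets.

**Why the queries are re-encoded.** For fixed $\lambda$, the sets $\Phi_\lambda(U,S)$ with $|S|=k$ are disjoint. If each contained $\Phi_{\rm DR}(U,S)$, the decoder would agree with dense retrieval wherever the latter returns a $k$-set, and could correct none of its errors. The map $\iota$ avoids this obstruction. It is the easy half of Theorem 1, and its values need not be unit vectors. The caps come entirely from the appended coordinates.

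## 3 Conclusion

With suitable embeddings and one hyperparameter pair, NNN decoding tolerates asymptotically as much query noise as any retriever can. Its advantage over the best dense retriever is a factor of $(1+o(1))\sqrt k$ in $\sin\vartheta$.

**Limitations and future directions.** Theorem 1 concerns designed embeddings and makes no claim about frozen ones. The corpora are ill-conditioned, and only the query is perturbed. We do not address how to learn the query encoder. The exponent $C$ in (a) is large and has not been optimized. Whether a constant radius is possible in dimension $O(k\log N)$ remains open.

## References

- M. Agarwal, V. Agrawal, S. Basu, A. Garg, K. Shiragur. Retrieval needs multivectors: an exponential separation. arXiv:2608.21494, 2026.
- L. Babai, L. Fortnow, L. Levin, M. Szegedy. Checking computations in polylogarithmic time. STOC, 1991.
- K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
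- E. Candès, T. Tao. Decoding by linear programming. IEEE Trans. Inf. Theory, 2005.
- T. Dietterich, G. Bakiri. Solving multiclass learning problems via error-correcting output codes. JAIR, 1995.
- J. Feldman, M. Wainwright, D. Karger. Using linear programming to decode binary linear codes. IEEE Trans. Inf. Theory, 2005.
- S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.
- D. Hsu, S. Kakade, J. Langford, T. Zhang. Multi-label prediction via compressed sensing. NeurIPS, 2009.
- W. Kautz, R. Singleton. Nonrandom binary superimposed codes. IEEE Trans. Inf. Theory, 1964.
- S. Mallat, Z. Zhang. Matching pursuits with time-frequency dictionaries. IEEE Trans. Signal Process., 1993.
- K. Okajima, Y. Ida, T. Yoshida, Y. Nakamura. Non-negative elastic net decoding for information retrieval. arXiv:2606.17910, 2026.
- R. Rankin. The closest packing of spherical caps in $n$ dimensions. Proc. Glasgow Math. Assoc., 1955.
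- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge, 2012.
- Z. Wang et al. $\mathbb R^{2k}$ is theoretically large enough for embedding-based top-$k$ retrieval. arXiv:2601.20844, 2026.
- O. Weller, M. Boratko, I. Naim, J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2026.
- P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. Found. Comput. Math., 2010.

## A Proofs

### A.1 Reduction to a constrained problem

Let $B$ have nonzero columns $b_1,\dots,b_N$, let $A$ have columns $a_1,\dots,a_N$, and let $\beta>0$. Call $y$ *feasible* if $y\ge0$ and $By=0$. Put
$$F_v(y)=\tfrac12\|Ay-v\|^2+\beta\sum_i\|b_i\|y_i .$$

**Lemma 4.** *Suppose that each $k$-set $S$ has a unit vector $v_S$ with the following property. Whenever $\|v\|\le1$ and $\langle v,v_S\rangle\ge\cos\vartheta$, the set $S$ leads $(\|b_i\|y_i)_i$ for every minimizer $y$ of $F_v$ over the feasible set. Then the conclusion of Theorem 1 holds, with $D$ equal to one plus the total number of rows of $A$ and $B$.*

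*Proof.* For small $\sigma>0$, put $n_i=(\|b_i\|^2+\sigma^2\|a_i\|^2)^{1/2}$ and $\rho=\sqrt{1-2\sigma^4}$. Define unit columns and hyperparameters by
$$\hat u_i=\big(\sigma^2u_i,\ \sigma^2,\ \rho b_i/n_i,\ \rho\sigma a_i/n_i\big),\qquad \lambda=(\beta\rho\sigma,\ \sigma^3).$$

*The caps.* Write a unit query as $(v^0,v^1,v)$, where $v^0$ has $d+1$ coordinates and $v^1,v$ match the blocks $B,A$. Substitute $w_i=n_iy_i/(\rho\sigma)$. As $\sigma\to0$, uniformly over unit queries and bounded $y$, the elastic net objective is
$$\tfrac12\|v^0\|^2+\tfrac12\|By/\sigma-v^1\|^2+F_v(y)+o(1).$$

Suppose that along a sequence $\sigma\to0$ the decoder fails for some $S$ at a query in $\mathrm{Cap}((0,0,v_S),\vartheta)$. The exact objective equals $1/2$ at zero. Hence the minimizers $y_\sigma$ are bounded and satisfy $\|By_\sigma\|\le2\sigma$. Pass to a subsequence on which $S$ is fixed, $y_\sigma\to y$, and the last block of the query tends to $v$. Then $y$ is feasible and $v$ satisfies the hypothesis.

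By Carathéodory's theorem, $By_\sigma=By'_\sigma$ for some $y'_\sigma\ge0$ supported on linearly independent columns of $B$. There are finitely many such supports, so $y'_\sigma\to0$. For any feasible $y''$, the points $y_\sigma$ and $y''+y'_\sigma$ have the same $B$-term. Comparing their objectives and taking limits gives $F_v(y)\le F_v(y'')$.

Thus $S$ leads $(\|b_i\|y_i)_i$. This is an open condition, so $S$ leads $w^\star$ for small $\sigma$ in the subsequence, a contradiction. We may therefore fix one $\sigma$ that works on all the caps.

*The inclusion.* For $v\in\mathbb R^d$, put
$$w(v)=U^\top v+2\cdot\mathbf 1,\qquad r(v)=\sigma^{-2}(\lambda_2v,\ \lambda_1+2\lambda_2,\ 0,\ 0),\qquad \iota(v)=r(v)+\hat Uw(v).$$
For unit $v$ we have $w(v)>0$ and $\hat U^\top r(v)=\lambda_1\mathbf 1+\lambda_2w(v)$. By (1), $w^\star(\iota(v),\lambda)=w(v)$, which has the same ordering as $U^\top v$. The first block of $\iota$ has linear part $\sigma^{-2}\lambda_2I+\sigma^2UU^\top\succ0$, so $\iota$ is injective. ∎

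### A.2 Proof of Theorem 1(a)

Asymptotic notation refers to $N\to\infty$. It is uniform in $k,S,v$ and may depend on $\epsilon$.

Let $h$ be the least integer with $K:=h^h\ge k\log_2N$. Then $h\to\infty$ and $K\le(k\log_2N)^2$. For small $c$ we have $N\ge K^{142}$. Choose primes $p\in[K^7,2K^7]$ and $q\in[h^3,2h^3]$, and set
$$t=16h,\qquad Q=q^h\le K^4,\qquad R=K^{74}.$$

**Signatures.** Assign the documents distinct polynomials over $\mathbb F_p$ of degree at most $\log_2N$. Let $\gamma_i\in\mathbb R^{p^2}$ be $p^{-1/2}$ times the indicator of the graph of the $i$th polynomial. Then
$$\|\gamma_i\|=1,\qquad\|\gamma_i\|_1=\sqrt p,\qquad 0\le\langle\gamma_i,\gamma_j\rangle\le\eta:=\frac{\log_2N}{p}\quad(i\ne j).$$
Note that $k\eta\le K/p$.

**Roles.** A *role* is a pair $\tau=(\ell,\pi)$, where $\ell$ is an axis-parallel line in $\mathbb F_q^t$ and $\pi$ is a polynomial of degree less than $h$ on $\ell$. There are $L=tq^{t-1}$ lines and $LQ\le K^{68}$ roles. Give each role its own class $H_\tau$ of $R$ documents. Let $H$ be the union of the classes and let $G=[N]\setminus H$. Write $\bar\gamma_\tau$ for the average signature in $H_\tau$.

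For a vector $z$ indexed by roles, $x\in\ell$ and $a\in\mathbb F_q$, put
$$P_{\ell,x,a}(z)=\sum_{\pi:\,\pi(x)=a}z_{\ell,\pi}.$$
Let $P_{x,a}$ denote this quantity for the line through $x$ in the first coordinate direction. Call $z$ *consistent* if $P_{\ell,x,a}(z)=P_{x,a}(z)$ for all $\ell,x,a$. In that case intersecting lines have equal total weight, so all lines have the same total $\mu$.

**Encoding.** Since $2kp^2\le K^{16}=h^t$, we can fix distinct points $x(X,l,j)\in\{0,\dots,h-1\}^t$ for $X\in\{H,G\}$, $l\in[k]$ and $j\in\mathbb F_p^2$. Given $S$, place at $x(X,l,j)$ the $j$th bit of $\sqrt p\,\gamma_i$, where $i$ is the $l$th element of $S\cap X$. Place zero if there is no such element. Interpolate these values by a polynomial $f_S$ over $\mathbb F_q$ with individual degrees less than $h$.

Let $z_S$ be the indicator of the roles $(\ell,f_S|_\ell)$. Define linear readouts
$$g_X(z)_j=p^{-1/2}\sum_{l=1}^k\big(P_{x(X,l,j),1}(z)-P_{x(X,l,j),2}(z)\big).$$
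Both $z_S$ and $\mathbf 1$ are consistent, with totals $1$ and $Q$. Moreover $g_X(z_S)=\sum_{i\in S\cap X}\gamma_i$ and $g_X(\mathbf 1)=0$.

**The matrices.** For $y\in\mathbb R^N$, let $z_\tau=R^{-1}\sum_{i\in H_\tau}y_i$. Define $By$ as the left sides minus the right sides of the consistency equations and of
$$y_i=z_\tau+2\langle\gamma_i-\bar\gamma_\tau,\,g_H(z)\rangle\quad(i\in H_\tau),\tag{2}$$
$$\sum_{i\in G}y_i\gamma_i=2g_G(z).\tag{3}$$
Set
$$Ay=q^{-t/2}\big(P_{x,a}(z)\big)_{x,a},\qquad v_S=q^{-t/2}\big(P_{x,a}(z_S)\big)_{x,a},\qquad \beta=\frac1{\sqrt2\,RL}.$$
The vector $v_S$ has unit norm. Each matrix has at most $2K^{142}$ rows, which gives the dimension bound.

Columns of $B$ indexed by $G$ have unit norm. A column indexed by $H$ is a standard basis vector plus a vector with entries of magnitude at most $(1+4k)/R$. Hence $\|b_i\|=1+O(K^{-2})$ for all $i$.

For feasible $y$ we have $\sum_Hy_i=RL\mu$. Summing the coordinates of (3) gives $\sum_Gy_i\le2kp\mu$. Therefore
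$$\beta\sum_i\|b_i\|y_i=(1+O(K^{-2}))\,\mu/\sqrt2.\tag{4}$$

**A feasible point for $S$.** Let $z^\circ=z_S+(4K/p)\mathbf 1$. Define $y^\circ$ on $H$ by (2) with $z=z^\circ$, and on $G$ as $2\cdot\mathbf 1_{S\cap G}$. Its class averages are $z^\circ$. It is non-negative because
$$2\langle\bar\gamma_\tau,g_H(z_S)\rangle\le2k(\eta+1/R)\le4K/p .$$
So $y^\circ$ is feasible. Since $4KQ/p\le4K^{-2}$, its line total is $1+O(K^{-2})$ and $\|Ay^\circ-v_S\|=O(K^{-2})$.

**Errors spread evenly.** Let $y$ be feasible. Put $\alpha_x=\mu-P_{x,f_S(x)}(z)\ge0$, and let $\bar\alpha$ and $\alpha^*$ be its mean and maximum over $x$.

Fix a line $\ell$. For $x\in\ell$, $\alpha_x$ is at most the total weight of the polynomials $\pi\ne f_S|_\ell$. Each such $\pi$ disagrees with $f_S$ on at least a fraction $1-h/q$ of $\ell$. Thus $\alpha_x$ is at most $(1-h/q)^{-1}$ times the average of $\alpha$ on $\ell$. Applying this in the $t$ directions in turn gives
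$$\alpha^*\le(1-h/q)^{-t}\bar\alpha=(1+o(1))\bar\alpha .$$
Let $\nu=\langle v_S,Ay\rangle=\mu-\bar\alpha$. Then
$$\|Ay-\nu v_S\|^2\le \operatorname{avg}_x\big[(\alpha_x-\bar\alpha)^2+\alpha_x^2\big]\le2\alpha^*\bar\alpha-\bar\alpha^2=(1+o(1))\bar\alpha^2.\tag{5}$$

**The minimizer.** Let $v$ be as in Lemma 4, so its component orthogonal to $v_S$ has norm at most $\sin\vartheta$. Put
$$\delta=\min\{\cos\vartheta-1/\sqrt2,\ 1/\sqrt2-\sin\vartheta\}>0,\qquad \nu_0=\langle v,v_S\rangle-1/\sqrt2\in[\delta,1].$$
By (4) and (5), every feasible $y$ satisfies, for large $N$,
$$F_v(y)-\tfrac12\|v\|^2\ \ge\ \tfrac12(\nu-\nu_0)^2-\tfrac12\nu_0^2+\tfrac\delta2\bar\alpha-O(K^{-2})\nu .$$
On the other hand, $F_v(\nu_0y^\circ)-\frac12\|v\|^2=-\frac12\nu_0^2+O(K^{-2})$. A minimizer therefore has $\nu=\nu_0+o(1)$ and $\bar\alpha=O(K^{-2})$. In particular $\mu\ge\delta/2$ and $\alpha^*=O(K^{-2})\mu$.

**Reading off $S$.** At each point $x=x(X,l,j)$, the quantity $P_{x,1}-P_{x,2}$ is within $2\alpha_x$ of $\mu$ times the stored bit. Hence
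$$\Big\|g_X(z)-\mu\sum_{j\in S\cap X}\gamma_j\Big\|_\infty\le\frac{2k\alpha^*}{\sqrt p}.\tag{6}$$
It follows that $\langle\gamma_i,g_X(z)\rangle=\mu\mathbf 1[i\in S]+o(\mu)$ for $i\in X$, and that $\langle\bar\gamma_\tau,g_H(z)\rangle=o(\mu)$.

For $i\in H_\tau$, equation (2) now gives $y_i=z_\tau+2\mu\mathbf 1[i\in S]+o(\mu)$, where $0\le z_\tau\le\mu$.

For $i\in G$, summing the coordinates of (3) and using (6) gives $\sum_Gy_j\le2k\mu+4kp\alpha^*$. Hence
$$\eta\sum_Gy_j\le 2K\mu/p+4K\alpha^*=o(\mu).$$
Taking the inner product of (3) with $\gamma_i$ yields $y_i=2\mu\mathbf 1[i\in S]+o(\mu)$.

Thus $\|b_i\|y_i\ge(2-o(1))\mu$ on $S$, and $\|b_i\|y_i\le(1+o(1))\mu$ off $S$. Lemma 4 completes the proof. ∎

### A.3 Proof of Theorem 1(b)

We use two standard facts.

- **(F1)** There is $c_0\in(0,1/256]$ such that a matrix of at most $c_0m$ independent uniform unit columns in $\mathbb R^m$ has all singular values in $[3/4,5/4]$ with probability at least $1-2e^{-c_0m}$ (Vershynin, 2012, Theorem 5.58).
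- **(F2)** For $n\le N/2$, there is a matrix $A_0$ with $N$ columns and $O(n\log N)$ rows such that $\frac12\|x\|\le\|A_0x\|\le\frac32\|x\|$ for all $2n$-sparse $x$, and
$$\|x_Y\|\le\frac{\|x_{Y^c}\|_1}{2\sqrt n}+2\|A_0x\|\qquad\text{for all }x\text{ and }|Y|\le n .$$
A scaled Gaussian matrix works (Foucart and Rauhut, 2013, Theorems 6.13 and 9.2).

Let $m=\lceil3c_0^{-1}k\log N\rceil$, and draw the columns of $B$ independently and uniformly from $\mathbb S^{m-1}$. A coordinate of a column has density proportional to $(1-u^2)^{(m-3)/2}$. So we can fix an absolute $c_1\le1/6$ such that, with $\kappa=c_1/\sqrt k$, this coordinate lies in $[\kappa,2\kappa]$ with probability at least $N^{-1/4}$.

Let $\xi>0$ be a small absolute constant, fixed at the end. Choose $s=O(k\log k)$ with $\frac32\sqrt k\,e^{-s\kappa^2/2}\le\xi\kappa/k$. For small $c$ and large $N$ we have $s+2k\le c_0m$, and $[N]$ splits into $s$ blocks of size at least $N^{3/4}+2k$.

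**Greedy cancellation.** Fix disjoint $S,T$ with $|S|=k$ and $|T|\le k$. Start from $z_0=B\mathbf 1_S$, and write $\hat z=z/\|z\|$. At step $j\le s$, pick the first $i_j\notin S\cup T$ in block $j$ with
$$\kappa_j:=-\langle b_{i_j},\hat z_{j-1}\rangle\in[\kappa,2\kappa],$$
and set $z_j=z_{j-1}+\kappa_j\|z_{j-1}\|b_{i_j}$. To make this always defined, pad each block with infinitely many fresh random vectors. The padding is used with probability at most $se^{-\sqrt N}$.

We have $\|z_j\|^2=(1-\kappa_j^2)\|z_{j-1}\|^2$, and
$$b_{i_j}=-\kappa_j\hat z_{j-1}+\sqrt{1-\kappa_j^2}\,g_j,\qquad \hat z_j=\sqrt{1-\kappa_j^2}\,\hat z_{j-1}+\kappa_jg_j.\tag{7}$$
Conditionally on $B_S$, $B_T$ and the earlier steps, $g_j$ is uniform on the unit sphere of $\hat z_{j-1}^\perp$.

Let $\chi_j$ be fresh copies of one coordinate of a uniform unit vector, and put $\tilde g_j=\sqrt{1-\chi_j^2}\,g_j+\chi_j\hat z_{j-1}$. The $\tilde g_j$ and the columns of $B_S,B_T$ are independent and uniform. Also $\|\tilde g_j-g_j\|^2\le2\chi_j^2$. The even moments of $\sqrt m\,\chi_j$ are at most those of a standard Gaussian, so $\mathbb Ee^{m\chi_j^2/4}\le\sqrt2$. Hence $\sum_j\chi_j^2\le1/32$ except with probability $2^{s/2}e^{-m/128}\le e^{-c_0m}$.

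With (F1), it follows that
$$W=[B_S,\ B_T,\ g_1,\dots,g_s]$$
has singular values in $[1/2,3/2]$ except with probability $3N^{-3k}$. There are at most $N^{2k}$ pairs $(S,T)$. So, with high probability, this bound holds and no padding is used for every pair.

Next take a $\kappa/2$-net of $\mathbb S^{m-1}$ of size at most $(6/\kappa)^m$. A net point has inner product at least $\kappa$ with some column, except with probability $e^{-N^{3/4}}$. So, with high probability, the convex hull of the columns contains the ball of radius $\kappa/2$. Fix $B$ with all these properties.

Given $S$, run the procedure with $T=\emptyset$. Let $Y=S\cup\{i_1,\dots,i_s\}$ and $n=|Y|=k+s$. Define $y_S$ to be $1$ on $S$, $\kappa_j\|z_{j-1}\|$ at $i_j$, and zero elsewhere. Since $\|z_0\|\le\frac32\sqrt k$, its entries off $S$ are at most $1/2$. Moreover $By_S=z_s$ has norm at most $\xi\kappa/k$. The convex hull property then gives
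$$y'\ge0\quad\text{with}\quad B(y_S+y')=0,\qquad\|y'\|_1\le2\xi/k.\tag{8}$$

**A null space bound.** Let $T\subseteq Y^c$ with $|T|\le k$. Excluding $T$ changes none of the greedy choices, so the bound on $W$ applies to this run.

Each step of (7) is an orthogonal change of variables. Therefore $[b_{i_1},\dots,b_{i_s},\hat z_s]$ equals $[\hat z_0,g_1,\dots,g_s]$ times an orthogonal matrix. For $x$ supported on $Y\cup T$ with $\mathbf 1_S^\top x=0$, we get
$$Bx=W\big(x_S+\alpha_0\mathbf 1/\|z_0\|,\ x_T,\ \alpha_1,\dots,\alpha_s\big),\qquad\sum_{j=0}^s\alpha_j^2=\sum_{j=1}^sx_{i_j}^2 .$$
Since $x_S\perp\mathbf 1$ and $\|z_0\|\le\frac32\sqrt k$, the argument of $W$ has norm at least $\frac23\|x\|$. Thus $\|Bx\|\ge\|x\|/3$.

Now let $x$ be any vector with $\mathbf 1_S^\top x=0$, and put $\tau=\|x_{Y^c}\|_1/\sqrt k$. Let $T$ index its $k$ largest entries in magnitude off $Y$. Split the remaining entries off $Y$ into groups of $k$ by decreasing magnitude. The Euclidean norms of these groups sum to at most $\tau$, and any $k$ columns of $B$ have operator norm at most $3/2$. With $A_0$ from (F2), we obtain
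$$\|x\|\le3\|Bx\|+6\tau,\qquad\|A_0x\|\le\tfrac32(\|x\|+\tau).\tag{9}$$

**The query.** The convex set
$$\{A_0^\top r+\zeta:\ \|r\|\le2\sqrt n,\ \zeta_Y=0,\ \|\zeta\|_\infty\le\tfrac12\}$$
has support function $2\sqrt n\|A_0x\|+\frac12\|x_{Y^c}\|_1$. By (F2) this is at least $\mathbf 1_Y^\top x$, so the set contains $\mathbf 1_Y$. Hence there is $r$ with $\|r\|\le2\sqrt n$ such that $A_0^\top r$ equals $1$ on $Y$ and lies in $[-\frac12,\frac12]$ off $Y$.

Put $\Lambda=4\sqrt n$, so that $\|A_0y_S+r\|\le\Lambda$. Append a zero row to $A_0$, and choose the new coordinate of $r$ to make this an equality. Set
$$A=A_0/\Lambda,\qquad\beta=\Lambda^{-2},\qquad v_S=(A_0y_S+r)/\Lambda .$$
The total number of rows is $O(k\log k\log N)$.

Any $v$ in Lemma 4 satisfies $\|v-v_S\|\le\vartheta$. So $e=\Lambda(v-v_S)$ has $\|e\|\le\sqrt k/100$ when $c$ is small. Up to an additive constant, $\Lambda^2F_v$ equals
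$$J(y)=\tfrac12\|A_0(y-y_S)-e\|^2+\langle\mathbf 1-A_0^\top r,\ y\rangle .$$
For $y\ge0$, the last term lies between $\frac12\|y_{Y^c}\|_1$ and $\frac32\|y_{Y^c}\|_1$.

**The minimizer.** The implied constants below do not depend on $\xi$ or $s$. Let $(a_*-1)A_0y_S$ be the projection of $e$ onto the line spanned by $A_0y_S$, and let $\Delta\le\|e\|$ be the distance from $e$ to that line. Since $\|A_0y_S\|\ge\sqrt k/2$, we have $|a_*-1|\le1/50$. By (8), the feasible point $a_*(y_S+y')$ shows that a minimizer $y$ has
$$J(y)\le\tfrac12\Delta^2+O(\xi).$$

Let $a$ be the mean of $y$ on $S$, and put $x=y-ay_S$. Then $\mathbf 1_S^\top x=0$ and $Bx=-az_s$. By (9), $\|A_0x\|\le5a\xi/k+11\tau$. Also
$$J(y)\ \ge\ \tfrac12\Delta^2-\Delta\|A_0x\|+\tfrac12\sqrt k\,\tau .$$
Comparing the two bounds and using $\Delta\le\sqrt k/100$ gives $\tau=O(\xi)(1+a)$. By (9), $\|x\|$ and $\|A_0x\|$ are also $O(\xi)(1+a)$. Finally,
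$$\tfrac{\sqrt k}{2}|a-1|\le\sqrt{2J(y)}+\|e\|+\|A_0x\|\le\tfrac{\sqrt k}{50}+O(\sqrt\xi)(1+a).$$
For small $\xi$ this gives $a\ge1/2$ and $\|x\|_\infty<a/4$. Thus $y_i>3a/4$ on $S$ and $y_i<3a/4$ off $S$. Lemma 4 completes the proof. ∎

### A.4 Proof of Proposition 2

For distinct points, write $z_{ij}=(u_i-u_j)/\|u_i-u_j\|$.

**Lemma 5.** *For $n$ distinct points and $1\le k<n$, some $k$-set $S$ satisfies*
$$\min_{i\in S,\,j\notin S}\langle z_{ij},v\rangle\le\sqrt{\frac{n}{2k(n-k)}}\qquad\text{for every unit }v .$$

*Proof.* Let $g_i=\sum_{j\ne i}z_{ij}$ and $\Sigma=\sum_i\|g_i\|^2$. Antisymmetry gives $\sum_ig_i=0$ and
$$Z_S:=\sum_{i\in S,\,j\notin S}z_{ij}=\sum_{i\in S}g_i .$$
By Cauchy–Schwarz,
$$\Sigma=\sum_{i<j}\langle z_{ij},g_i-g_j\rangle\le\sqrt{\tbinom n2\,n\Sigma},$$
so $\Sigma\le n\binom n2$. For a uniformly random $k$-set,
$$\mathbb E\|Z_S\|^2=\frac{k(n-k)}{n(n-1)}\,\Sigma\le\frac{nk(n-k)}2 .$$
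Choose $S$ attaining this bound. The minimum in the statement is at most the average, which is at most $\|Z_S\|/(k(n-k))$. ∎

We also use an elementary fact. If $z$ is a unit vector, $0\le\psi<\pi/2$, and $\langle z,\cdot\rangle\ge-\sin\psi$ throughout $\mathrm{Cap}(v,\vartheta)$, then the angle between $z$ and $v$ is at most $\pi/2+\psi-\vartheta$. That is,
$$\langle z,v\rangle\ge\sin(\vartheta-\psi).\tag{10}$$

(i) If two columns coincide, a $k$-set that separates them has an empty success set. Otherwise, apply (10) with $\psi=0$ to each $z_{ij}$ with $i\in S$, $j\notin S$, and use Lemma 5.

(ii) The caps are disjoint, so their centers are at angles of at least $2\vartheta$. Following Rankin (1955),
$$0\le\Big\|\sum_Sv_S\Big\|^2\le M+M(M-1)\cos2\vartheta,$$
which is the first bound. The open balls of radius $\sin\vartheta$ around the centers are disjoint and lie in a ball of radius $1+\sin\vartheta$. Comparing volumes, as in Weller et al. (2026), gives the second. ∎

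### A.5 Proof of Proposition 3

(i) If two columns coincide, a unique minimizer gives them equal weights, and we are done. So assume that the columns are distinct.

Fix a large $n$ and a small $\eta>0$. By Ramsey's theorem, for large $N$ there is an $n$-set $T$ whose pairwise inner products lie in one interval of length $\eta^2$. Since $\|\sum_Tu_i\|^2\ge0$, they are all at least $-\eta^2-1/(n-1)\ge-1/(2k)$.

For distinct $i,j,l\in T$,
$$\langle u_i-u_j,u_l\rangle=\tfrac12\big(\|u_j-u_l\|^2-\|u_i-u_l\|^2\big).$$
Its magnitude is at most $\eta^2$, and also at most $\|u_i-u_j\|$ times the diameter of $T$. If $\|u_i-u_j\|<\eta$, that diameter is at most $\sqrt3\eta$. In either case $\langle z_{ij},u_l\rangle\ge-2\eta$. This also holds for $l=i$.

Let $S\subset T$ be the set given by Lemma 5, and let $v\in\Phi_{\rm NNN}(U,S)$. Write $v=r+Uw$ as in (1). Then $\langle r,Uw\rangle\ge0$, so
$$1\ge\|Uw\|^2\ge\|w\|^2-\frac{\|w\|_1^2}{2k}\ge\frac{\|w\|_1^2}{2k}.$$
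For $i\in S$ and $j\in T\setminus S$, (1) gives $\langle z_{ij},r\rangle\ge0$. Hence $\langle z_{ij},v\rangle\ge-2\eta\sqrt{2k}=:-\sin\psi$. By (10) and Lemma 5, any cap in $\Phi_{\rm NNN}(U,S)$ satisfies
$$\sin(\vartheta-\psi)\le\sqrt{\frac n{2k(n-k)}}.$$
Taking $n$ large and $\eta$ small proves the claim.

(ii) Choose an integer $\ell$ with $\tan(\pi/4-\epsilon)\le\ell/(\ell+2)$. Let $n+1\ge4$ be a power of two. Delete the constant column of a normalized Hadamard matrix of order $n+1$, and scale the rows to unit vectors $v_0,\dots,v_n$. Then
$$\langle v_a,v_b\rangle=-1/n\quad(a\ne b),\qquad \sum_av_av_a^\top=\tfrac{n+1}nI .$$
The corpus consists of the $2n$ vectors $\pm e_i$ and $\ell n$ copies of each $-v_a$. Let $S_a=\{i:u_i^\top v_a>0\}$, which has size $k=n+\ell n^2$. Every document satisfies $|u_i^\top v_a|\ge1/n$.

The matrix $I+U_{S_a}U_{S_a}^\top$ has eigenvalue $\ell+2$ on $v_a$ and $\ell n+\ell+2$ on $v_a^\perp$. Let $v=\cos\varphi\,v_a+\sin\varphi\,e$, where $e\perp v_a$ is a unit vector and $0\le\varphi\le\pi/4-\epsilon$. Put
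$$r=(I+U_{S_a}U_{S_a}^\top)^{-1}v=\frac{\cos\varphi}{\ell+2}\,v_a+\frac{\sin\varphi}{\ell n+\ell+2}\,e .$$
By the choice of $\ell$, each $u_i^\top r$ has the same sign as $u_i^\top v_a$. So the positive part $w$ of $U^\top r$ has support $S_a$ and satisfies $v-Uw=r$. It therefore satisfies (1) for $\lambda=(0,1)$.

Now take any other embedding in which dense retrieval achieves radius $\vartheta$ on every $S_a$. Let $z_i$ be the normalized difference between the new embeddings of the documents $e_i$ and $-e_i$. Exactly one of these two documents lies in $S_a$, according to the sign of $(v_a)_i$. By (10),
$$n\sin\vartheta\le\Big\|\sum_i\operatorname{sign}\big((v_a)_i\big)z_i\Big\| .$$
The Hadamard columns are orthogonal, so the square of the right side has mean $n$ over $a$. Hence $\sin\vartheta\le n^{-1/2}\le((\ell+1)/k)^{1/4}$. ∎
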